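# The Noise Tolerance of Fast Halfspace Learning Beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under isotropic log-concave distributions, homogeneous halfspaces in $\mathbb{R}^d$ can be learned to error $O(\eta)$ at malicious noise rate $\eta$, with nearly linear sample size and running time (Shen, 2023). We ask how much of this survives for *well-behaved* distributions, which are isotropic and have two-sided bounds on their planar densities. Let $\tau$ bound the root mean square of the largest $\eta$-fraction of every one-dimensional marginal. For $\sqrt{\log(1/\eta)}\lesssim\tau\le\eta^{-1/2}$ and large $d$, we construct instances on which statistical query algorithms with polynomially many queries and a subquadratic sample budget have error $\Omega(\eta\tau^{2/3})$. A corresponding bound holds for low-degree tests. We match it up to a factor $\log^{5/3}\tau$, using $m=\tilde O(d/\eta^3)$ samples and time $\tilde O(md)\cdot\mathrm{poly}(1/\eta)$. In this sense, and up to logarithms, the optimal error is $\eta^{2/3}$ with no tail assumption and $\eta^{1-2/(3p)}$ with bounded $p$-th moments. With sub-exponential tails the lower bound is $\Omega(\eta\log^{1/3}\frac1\eta)$, and a polynomial-time algorithm matches it up to $\log\log$ factors.

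## 1 INTRODUCTION

This paper concerns the distributional assumptions behind fast and robust learning of halfspaces. Let $D$ be an unknown distribution on $\mathbb{R}^d$, $d\ge2$, and let $w^*$ be an unknown unit vector. The error of a classifier $h$ is $\mathrm{err}(h):=\Pr_{x\sim D}(h(x)\ne\mathrm{sign}(w^*\cdot x))$.

**Definition 1** (Malicious noise; Valiant, 1985). Each sample is independently marked as corrupted with probability $\eta$. An unmarked sample is $(x,\mathrm{sign}(w^*\cdot x))$ for a fresh $x\sim D$. A marked sample is chosen by an adversary.

For isotropic log-concave $D$, Awasthi et al. (2017) obtained error $O(\eta)$ in polynomial time. Shen (2023) obtained it with $m=\tilde O(d/\eta)$ samples in time $\tilde O(md)$. Remark 6 of the latter paper suggests an extension to the following family, provided that the tails are sub-exponential.

**Definition 2** (Well-behaved; Diakonikolas et al., 2020a). An isotropic distribution is $(U,R)$-*well-behaved* if its projection onto every two-dimensional subspace has a density that is at most $U$ everywhere and at least $1/U$ on the centered disk of radius $R$.

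Statistically the tails play no role, since empirical risk minimization has error $O(\eta)$ for every $D$. The question is therefore computational:

> *What error can an efficient learner guarantee for well-behaved distributions, if its sample size is nearly linear in the dimension?*

Our answer is expressed through the *tail scale*
$$\tau_D(\eta):=\sup_{\|v\|=1}\ \sup_{E:\,D(E)\le\eta}\Big(\tfrac1\eta\,\mathbb{E}\big[(v\cdot x)^2\mathbf 1_E\big]\Big)^{1/2}.$$
Isotropy gives $\tau_D(\eta)\le\eta^{-1/2}$. If $\mathbb{E}|v\cdot x|^p=O(1)$ for all unit $v$, Hölder's inequality gives $\tau_D(\eta)=O(\eta^{-1/p})$. We call $D$ *$\beta$-sub-exponential* if $\mathbb{E}e^{|v\cdot x|/\beta}\le2$ for all unit $v$. In that case $\tau_D(\eta)=O(\beta\log\frac1\eta)$.

### 1.1 Warmup: Where the Exponent Comes From

The following calculation is only a heuristic. Suppose that the learner knows $w^*$ up to angle $\eta$, in an unknown direction $v$. Its hypothesis and the target then disagree on a thin wedge. Under log-concavity this wedge has mass $O(\eta)$. A density bound alone allows mass $K\eta$ at distance $\sqrt K$ from the origin.

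These points reveal $v$ through a first moment of size $K\eta\cdot\sqrt K$. To cancel it, the adversary must place its mass $\eta$ at distance $K^{3/2}$. It can do so without disturbing the covariance if clean points also occur at that distance, that is, if $K^{3/2}\lesssim\tau_D(\eta)$. This suggests the error $K\eta\approx\eta\,\tau_D(\eta)^{2/3}$.

### 1.2 Main Results

A statistical query (SQ) algorithm with sample budget $m$ accesses the corrupted distribution through the oracle $\mathrm{VSTAT}(m)$ of Feldman et al. (2017). For a $[0,1]$-valued query with mean $p$, the oracle may return any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

**Theorem 3** (Lower bound). *There are absolute constants $c,C,U>0$ with the following property. Let $K\ge C$ and $\eta K^3\le c$, and let*
$$\ell\ge K+\ln d,\qquad 1\le m\le \frac{c\,d^2}{K^4\ell^2}.$$
*For each unit $v\in\mathbb{R}^{d-1}$ there are a $(U,1)$-well-behaved distribution $D_v$ with $\tau_{D_v}(\eta)\le C\sqrt{K^3+\ln(1/\eta)}$, a target $w_v$, and an oblivious malicious adversary of rate $\eta$ that produces i.i.d. samples from a law $P_v$, such that:*

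1. *Every SQ algorithm making at most $e^\ell$ queries to $\mathrm{VSTAT}(m)$ has, for some $v$ and some valid oracle, error greater than $cK\eta$ with probability at least $2/5$. Its output may be any classifier.*
2. *There is a law $Q$ such that, for uniform $v$, every polynomial $F$ of degree at most $\ell$ in $m$ samples satisfies $|\mathbb{E}_v\mathbb{E}_{P_v^m}F-\mathbb{E}_{Q^m}F|\le\sqrt{\mathrm{Var}_{Q^m}F}$. On the other hand, a learner with error at most $cK\eta$ distinguishes $P_v$ from $Q$ with $O(1/\eta)$ further samples.*

**Corollary 4.** *For sufficiently small $\eta$, the error bound $cK\eta$ in Theorem 3 can be made*

- *$\Omega(\eta\tau^{2/3})$ with $\tau_{D_v}(\eta)\le\tau$, for any $\tau\in[C'\sqrt{\ln(1/\eta)},\eta^{-1/2}]$, where $C'$ is an absolute constant;*
- *$\Omega(\eta^{1-2/(3p)})$ with all $p$-th moments bounded by $O_p(1)$, for any fixed $p\ge2$;*
- *$\Omega(\eta\log^{1/3}\frac1\eta)$ with $D_v$ being $O(1)$-sub-exponential.*

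Since $K\le\eta^{-1/3}$, these bounds cover polynomially many queries and a sample budget of $d^{1.99}\,\mathrm{poly}(1/\eta)$, once $d$ exceeds a suitable polynomial in $1/\eta$.

In the next two theorems, $\eta$ is sufficiently small, the parameters are known to the learner, and constants may depend on $U,R,\beta$. The learner's coins are independent of the sample.

**Theorem 5** (Matching algorithm). *Let $D$ be $(U,R)$-well-behaved with $\tau_D(\eta)\le\tau$, where $2\le\tau\le\eta^{-1/2}$. There is an algorithm that uses $m=\tilde O(d/\eta^3)$ samples and time $\tilde O(md)\cdot\mathrm{poly}(1/\eta)$, and with probability $0.9$ returns a halfspace of error $O(\eta\,\tau^{2/3}\log^{5/3}\tau)$.*

**Theorem 6** (Sub-exponential tails). *Let $D$ be $(U,R)$-well-behaved and $\beta$-sub-exponential. There is an algorithm that uses $\tilde O(d/\eta^3)$ samples and time $\mathrm{poly}(d,1/\eta)$, and with probability $0.9$ returns a halfspace of error $O\big(\eta\log^{1/3}\frac1\eta\cdot(\log\log\frac1\eta)^2\big)$.*

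Table 1: Error for well-behaved distributions, up to constants, with $L=\ln\frac1\eta$. The lower bounds are in the models of Theorem 3. For log-concave distributions the error is $O(\eta)$ (Shen, 2023).

| Tail assumption | Lower bound | Upper bound |
|---|---|---|
| Sub-exponential | $\eta L^{1/3}$ | $\eta L^{1/3}\log^2L$ |
| Bounded $p$-th moments | $\eta^{1-2/(3p)}$ | $\eta^{1-2/(3p)}L^{5/3}$ |
| None beyond isotropy | $\eta^{2/3}$ | $\eta^{2/3}L^{5/3}$ |

**Remark 7.** Within the models of Theorem 3, the extension suggested in Remark 6 of Shen (2023) cannot keep both linear noise tolerance and nearly linear sample size, even with sub-exponential tails.

**Remark 8.** Theorem 3 is unconditional, but it concerns restricted models and says nothing about learners with $d^2$ or more samples. Our algorithms operate on samples. They match the lower bound in the customary sense that identifies $\mathrm{VSTAT}(m)$ with $m$ samples. Their dependence on $1/\eta$ is worse than that of Shen (2023), and we have not optimized it.

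### 1.3 Related Works

For adversarial label noise, Diakonikolas et al. (2020b) obtained error $O(\eta)$ beyond log-concavity, and Ji et al. (2022) obtained nearly linear error by convex methods. Both require the planar densities to lie below an integrable radial function. Definition 2 does not require this, and our instances exploit the difference (see Remark 15). Diakonikolas et al. (2020b) also showed that convex surrogates can have error $\Omega(\eta^{1-1/p})$ under polynomial tails.

Diakonikolas et al. (2018b) handle corrupted instances through robust Chow parameters. Recent work gives nearly linear error on the hypercube (Diakonikolas et al., 2026) and constant-factor agnostic learning of affine halfspaces under log-concavity (Zheng, 2026). Adil et al. (2026) study robust regression with subquadratic sample size. We know of no earlier matching bounds for the family in Definition 2.

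Several of our tools are borrowed.

- Hiding a direction by matching Gaussian moments, with polynomial corrections on an interval, is due to Diakonikolas et al. (2017). The SQ argument follows Feldman et al. (2017), and the low-degree calculation is standard (Kunisky et al., 2019).
- Finding a subset of bounded covariance by minimax duality follows Steinhardt et al. (2018).
- Cheng et al. (2019) introduced packing programs for fast robust estimation.
- Bounding the outliers through the known covariance goes back to Diakonikolas et al. (2016).
- Confining additive corruptions to a small subspace, which is then searched exhaustively, is due to Diakonikolas et al. (2018a). Diakonikolas et al. (2026) use a related enumeration for halfspaces.

The new ingredients are the isotropic hard instance, the multiscale argument of Lemma 11, and the trade-off between angle and outlier variance in Lemma 13.

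### 1.4 Roadmap

Section 2 presents the instances and the algorithms. Section 3 states their properties and derives the main results. Section 4 lists open questions. The lemmas are proved in Appendix A, using the cited facts collected in Appendix B.

### 1.5 Notations

We write $\varphi$ for the standard normal density, $h_j$ for the orthonormal Hermite polynomials, and $P_W$ for the orthogonal projection onto a subspace $W$. For a sample of size $m$, let $G$ and $B$ be the sets of clean and corrupted indices. We put $\hat{\mathbb{E}}_I[f]=\frac1m\sum_{i\in I}f_i$, and omit $I$ when it contains all indices. The notation $\tilde O$ hides factors polylogarithmic in $d$ and $1/\eta$. We assume $U\ge1\ge R$ without loss of generality.

## 2 MAIN CONSTRUCTION AND ALGORITHMS

### 2.1 The Hard Instances

Write $x=(t,z)\in\mathbb{R}\times\mathbb{R}^{d-1}$, and let $\theta=\eta/C_0$ for a large absolute constant $C_0$. The target $w_v$ is proportional to $(1,\theta v)$.

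The clean labeled distribution has three components. In each of them
$$z=\sigma(sv+g),\tag{1}$$
where $\sigma$ is the scale of the component, $s$ is a scalar, and $g$ is a standard Gaussian in $v^\perp$ independent of $(t,y,s)$.

- **Needle.** The mass is $\mu=K\theta$ and the scale is $K$. Independently, $y$ is a uniform sign, $ys$ is uniform on $[K^{-1/2},2K^{-1/2}]$, and $t$ is uniform on $[-\theta\sqrt K/2,\theta\sqrt K/2]$.
- **Counterweight.** The mass is $\mu'=\frac\theta2(1-\frac7{3K})$ and the scale is $K^{3/2}$. Independently, $y$ is a uniform sign, $yt$ is uniform on $[1,2]$, and $s$ is uniform on $[-3,3]$.
- **Bulk.** The mass is $\mu_0=1-\mu-\mu'$ and the scale is $\sigma_0$. Independently, $t\sim N(0,\sigma_1^2)$ and $s\sim N(0,1)$. The label is $y=\mathrm{sign}(t+\theta\sigma_0s)$.

The bulk variances are defined by
$$\mu_0\sigma_0^2=1-\mu K^2-\mu'K^3,\qquad \mu_0\sigma_1^2=1-\mu\theta^2K/12-7\mu'/3.\tag{2}$$
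Let $D_v$ be the law of $x$.

The needle is the wedge of Section 1.1. Its variance along $v$ is too small, and the counterweight makes up the difference. The adversary adds mass $O(\theta)$ to each component so that, given the component and $(t,y)$, the variable $s$ has the first three moments of $N(0,1)$.

### 2.2 ALIGN: Finding the Angle

Let $\mathrm{PACK}(I,\Lambda,\epsilon')$ return a feasible $(1-\epsilon')$-approximate solution of
$$\max\ \hat{\mathbb{E}}_I[q]\quad\text{s.t.}\quad q\in[0,1]^I,\quad \hat{\mathbb{E}}_I[q\,xx^\top]\preceq\Lambda\,\mathrm{Id}.$$
By Fact 16 it runs in time $\tilde O(md)\,\mathrm{poly}(1/\epsilon')$.

Without log-concavity, the clean points in a band need not have bounded covariance. We therefore search over scales for a part of the band whose mass is large relative to its spread. Set
$$J=\lceil\log_2(20U^2\tau/R)\rceil,\qquad b=C_1\eta J^4,\qquad \alpha_1=C_2\eta J^5,$$
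$$M_j=c_1b\,2^j/J,\qquad \Lambda_j=(J+1)4^jR^2M_j\qquad(0\le j\le J).$$
Here $c_1=R/(12U)$, the constant $C_1$ is large, and $C_2$ is large given $C_1$. For small $\eta$ we have $b\le R/2$ and $\alpha_1\le1/2$.

**Algorithm 1 (ALIGN).** Start once from $u=e_1$ and once from $u=-e_1$. Repeat the following steps $\lceil\eta^{-2}\rceil$ times, and return all the vectors $u$ visited. A run ends early if a step is undefined.

1. Let $I=\{i:|u\cdot x_i|\le b\}$ and $z_i=P_{u^\perp}x_i$.
2. Run $\mathrm{PACK}(I,\Lambda_j,\frac12)$ on the points $z_i$ for each $j$. Choose $j$ with $\hat{\mathbb{E}}_I[q]\ge M_j/2$, and scale $q$ down so that equality holds.
3. Let $g=\hat{\mathbb{E}}_I[q\,yz]$ and set $u\leftarrow(u+\eta g/\|g\|)/\sqrt{1+\eta^2}$.

### 2.3 From Small Angle to Small Error

The second stage runs a weighted Perceptron. A filter supplies weights $q\in[0,1]^m$ and a subspace $W\subseteq u^\perp$ to be searched exhaustively.

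**Filter I** (for Theorem 5). Return $q=\mathrm{PACK}([m],1+\eta,\eta)$ and $W=\{0\}$.

**Filter II** (for Theorem 6). Let $L=\ln\frac1\eta$, $k=\lceil L/\ln L\rceil$, and $\tau=C_3L$ for a large constant $C_3$. Start with $q\equiv1$ and repeat:

1. Let $W$ be the span of the top $\min\{k,d-1\}$ eigenvectors of $\hat{\mathbb{E}}[q\,zz^\top]$ on $u^\perp$, where $z=P_{u^\perp}x$. Put $f_i=\|P_Wx_i\|^2\,\mathbf 1\{\|P_Wx_i\|>\tau\}$.
2. If $\hat{\mathbb{E}}[qf]\le2\eta\tau^2$, set $q_i=0$ wherever $f_i>0$, and return $(q,W)$.
3. Otherwise set $q_i\leftarrow q_i\,(1-f_i/\max_{j:q_j>0}f_j)$ for all $i$.

**Algorithm 2 (Main algorithm).** For every $u$ returned by ALIGN:

1. Run the filter. Let $\Pi$ be the projection onto the orthogonal complement of $\mathrm{span}(u,W)$.
2. Take an $(\eta/\tau^3)$-net of the centered ball of radius $\alpha_1$ in $W$. For every net point $\omega$, start from $w=u+\omega$ and repeat $\lceil\eta^{-6}\rceil$ times
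$$w\leftarrow w+\eta^3\,\Pi\,\hat{\mathbb{E}}\big[q\,yx\,\mathbf 1\{y\ne\mathrm{sign}(w\cdot x)\}\big].$$

Among all the vectors $w$ visited, return one with the fewest mistakes on the sample, normalized.

## 3 PERFORMANCE GUARANTEES

### 3.1 The Lower Bound

**Lemma 9** (Clean distribution). *The labels in Section 2.1 agree with $w_v$, and $D_v$ is $(U,1)$-well-behaved for an absolute constant $U$. Moreover, for every unit $u$ and every $p\ge2$,*
$$\tau_{D_v}(\eta)^2=O\big(K^3+\ln\tfrac1\eta\big),\qquad \mathbb{E}|u\cdot x|^p=O_p(1+\eta K^{3p/2}),\qquad \mathbb{E}e^{|u\cdot x|}=O(1+\eta e^{7K^3}).$$

Let $\xi=(\text{component},t,y)$. The component is not shown to the learner, but we keep it in the probability space.

**Lemma 10** (Adversary). *There is a malicious corruption $P_v$ of rate $\eta$ under which (1) holds and the law of $(\xi,s)$ does not depend on $v$. The numbers $a_j:=\mathbb{E}_\xi\big(\mathbb{E}[h_j(s)\mid\xi]\big)^2$ satisfy*
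$$a_1=a_2=a_3=0,\qquad a_j\le(4K)^j,\qquad \textstyle\sum_ja_j\le e^K.$$
*The needle component has probability at least $\mu/(1+\eta)$, and within it $y$ is uniform and independent of $t$.*

*Proof of Theorem 3.* Let $n=d-1$. Under $Q$, draw $\xi$ as under $P_v$, and draw $z\sim N(0,\sigma^2\mathrm{Id})$ at the scale of the component. Put $\mathcal L_v=dP_v/dQ$. Given $\xi$, expand $\mathcal L_v$ in Hermite polynomials of $v\cdot z/\sigma$. This gives
$$\mathbb{E}_Q[\mathcal L_v\mathcal L_{v'}]-1=\chi(v\cdot v'),\qquad\chi(r):=\sum_{j\ge4}a_jr^j.$$
Fix $r=\sqrt{20\ell/n}$. For small $c$, the bound on $m$ gives $(4Kr)^4\le1/(16m)$. Hence $\chi(r)\le2(4Kr)^4\le1/(4m)$. For independent uniform $v,v'$, the spherical cap bound gives $\Pr(|v\cdot v'|>r)\le2e^{-nr^2/2}=2e^{-10\ell}$.

*Statistical queries.* Fix a query $f$, with mean $p_0$ under $Q$ and mean $p_v$ under $P_v$. Suppose that $p_0$ is not a valid answer for $P_v$. Then $\delta=|p_v-p_0|$ exceeds both $1/m$ and $\sqrt{p_v(1-p_v)/m}$, so
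$$0<\mathrm{Var}_Qf\le p_0(1-p_0)\le p_v(1-p_v)+\delta\le2m\delta^2.$$
Let $\Omega$ be the set of such $v$ with $p_v>p_0$, and suppose that its measure $|\Omega|$ is positive. By Cauchy–Schwarz,
$$\frac{\mathrm{Var}_Qf}{2m}\le\Big(\mathbb{E}_{v\in\Omega}\,\mathbb{E}_Q[(f-p_0)(\mathcal L_v-1)]\Big)^2\le\mathrm{Var}_Qf\cdot\Big(\frac1{4m}+\frac{2e^{K-10\ell}}{|\Omega|^2}\Big).$$
Since $m\le e^{2\ell}$ and $K\le\ell$, we get $|\Omega|\le3e^{-3\ell}$. The same holds for $p_v<p_0$.

Let the oracle answer $p_0$ whenever this is valid, and $p_v$ otherwise. Fix the algorithm's coins, and let $h$ be its output when every answer is the mean under $Q$. For all but a fraction $6e^{-2\ell}\le0.1$ of the vectors $v$, the actual output is $h$.

The clean needles for $v$ and $-v$ have the same law of $x$ and opposite labels. So the errors of $h$ on these two instances sum to at least $\mu$. Thus $h$ has error at least $\mu/2$ for at least half of all $v$. Averaging over the coins proves the first claim, as we may take $c\le1/(8C_0)$.

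*Low-degree tests.* Project $\mathbb{E}_v\mathcal L_v^{\otimes m}$ onto the functions of degree at most $\ell$ in $z_1,\dots,z_m$, with coefficients depending on $\xi_1,\dots,\xi_m$. The squared norm of the projection is
$$\sum_{j_1+\dots+j_m\le\ell}a_{j_1}\cdots a_{j_m}\,\mathbb{E}(v\cdot v')^{j_1+\dots+j_m}\le(1+\chi(r))^m\le e^{1/4}.$$
Here we used $a_0=1$ and $0\le\mathbb{E}(v\cdot v')^j\le(j/n)^{j/2}\le r^j$ for $1\le j\le\ell$. The constant term contributes $1$, so Cauchy–Schwarz gives the stated inequality.

Finally, a classifier of error at most $cK\eta\le\mu/8$ disagrees with the observed label under $P_v$ with probability at most $\mu/8+\eta\le\mu/4$, provided $K\ge8C_0$. Under $Q$, the labels in the needle are independent of $x$, so every classifier disagrees with probability at least $\mu/3$. These two cases can be told apart with $O(1/\mu)$ fresh samples. □

*Proof of Corollary 4.* For a small constant $c'$, take $K=c'\tau^{2/3}$, $K=c'\eta^{-2/(3p)}$, and $K=(\frac17\ln\frac1\eta)^{1/3}$ respectively. Each choice satisfies $K\ge C$ and $\eta K^3\le c$ for small $\eta$. Lemma 9 gives the tail conditions, with Jensen's inequality in the last case. □

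### 3.2 The Upper Bounds

With $m=\tilde O(d/\eta^3)$ samples, the following events hold with probability $0.95$ (Appendix A.3).

- **(E1)** $|B|\le2\eta m$.
- **(E2)** $|\hat{\mathbb{E}}_G[\mathbf 1_A]-D(A)|\le3\eta$ for every Boolean combination $A$ of at most four affine halfspaces.
- **(E3)** Some $G_0\subseteq G$ of size at least $(1-4\eta)m$ has $\hat{\mathbb{E}}_{G_0}[xx^\top]\preceq(1+\eta)\mathrm{Id}$.
- **(E4)** In the setting of Theorem 6, $\|\hat{\mathbb{E}}_G[xx^\top]-\mathrm{Id}\|\le3\eta$, and $\hat{\mathbb{E}}_G[\|P_Wx\|^2\mathbf 1\{\|P_Wx\|>\tau\}]\le\eta$ for every $W$ of dimension at most $k$.

The lemmas below assume these events and the success of all calls to PACK.

**Lemma 11** (A good scale). *For every unit $u$, there is $j\le J$ such that the packing program in Step 2 of ALIGN has value at least $M_j$.*

**Lemma 12** (ALIGN). *Some vector $u$ returned by ALIGN makes an angle $\alpha<\pi/2$ with $w^*$ such that $\tan\alpha\le\alpha_1$.*

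**Lemma 13** (Perceptron). *Let $u$ be as in Lemma 12, and let $S\ge1$. Suppose that the filter's output satisfies:*

- *(F1) $\hat{\mathbb{E}}_G[1-q]\le6\eta$;*
- *(F2) $\hat{\mathbb{E}}_B[q(v\cdot x)^2]\le\eta S^2$ and $\hat{\mathbb{E}}[q(v\cdot x)^2]\le2$ for all unit $v$ in the range of $\Pi$;*
- *(F3) $\|P_Wx_i\|\le\tau$ whenever $q_i>0$.*

*Then some vector visited by Algorithm 2 has error $O(\alpha_1^{1/3}(\eta S)^{2/3})$.*

**Lemma 14** (Filters). *Filter I satisfies (F1)–(F3) with $S=4\tau$. In the setting of Theorem 6, Filter II stops within $m+1$ rounds and satisfies them with $S=O(\sqrt{L\log L})$.*

*Proof of Theorems 5 and 6.* By (E1) and (E2), the empirical error of every halfspace is within $5\eta$ of its true error. The final selection therefore loses at most $10\eta$. We have $\alpha_1=O(\eta\log^5\tau)$. Lemmas 12–14 now give error $O(\eta\tau^{2/3}\log^{5/3}\tau)$ with Filter I, and $O(\eta L^{1/3}\log^2L)$ with Filter II.

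With Filter I the net is a single point. The algorithm makes $\mathrm{poly}(1/\eta)$ passes over the sample and $\mathrm{poly}(1/\eta)$ calls to PACK. We amplify the calls so that all succeed with probability $0.99$.

With Filter II, a cubic grid gives a net of size $O(\sqrt k\,\alpha_1\tau^3/\eta)^k=e^{O(k\log L)}=\mathrm{poly}(1/\eta)$. All other steps take polynomial time. □

**Remark 15.** A decaying density restores linear tolerance with no further tail assumption. Suppose that all planar densities are at most $f(\|x\|)$, where $f\le U$ and $\int_0^\infty sf(s)\,ds\le U$. A centered circle meets a band of half-width $b$ in length at most $2\pi b$, so the band has mass at most $4\pi Ub$. Lemmas 11 and 12 use the tail scale only through the last bound in (4) below, which now holds with $\tau=4$. Thus $\alpha_1=O(\eta)$. A double wedge of angle $\alpha$ has mass at most $2U\alpha$, so the empirically best output of ALIGN has error $O(\eta)$.

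## 4 CONCLUSION AND OPEN QUESTIONS

For well-behaved distributions, the target can be located to angle $\tilde O(\eta)$ from a sample of size nearly linear in $d$. The classification error is harder to control. In the SQ and low-degree models with subquadratic sample size it is at least of order $\eta\tau^{2/3}$, and our algorithm attains this up to logarithms.

Our instances match three Gaussian moments, and we do not know the best error achievable with $d^k$ samples for larger $k$. We also do not know whether Theorem 5 holds with $\tilde O(d/\eta)$ samples and no polynomial overhead in $1/\eta$, or whether sub-Gaussian tails suffice for error $O(\eta)$.

## References

- D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.
- Z. Allen-Zhu, Y. T. Lee, L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. SODA, 2016.
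- P. Awasthi, M.-F. Balcan, P. M. Long. The power of localization for efficiently learning linear separators with noise. JACM, 2017.
- Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA, 2019.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robustly learning a Gaussian: Getting optimal error, efficiently. SODA, 2018a.
- I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC, 2018b.
- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. COLT, 2020a.
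- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. NeurIPS, 2020b.
- I. Diakonikolas, G. Iakovidis, M. Ma. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. JACM, 2017.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- Z. Ji, K. Ahn, P. Awasthi, S. Kale, S. Karp. Agnostic learnability of halfspaces via logistic loss. ICML, 2022.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
- R. Peng, K. Tangwongsan, P. Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135, 2016.
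- J. Shen. PAC learning of halfspaces with malicious noise in nearly linear time. AISTATS, 2023.
- J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- L. Valiant. Learning disjunction of conjunctions. IJCAI, 1985.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

## A OMITTED PROOFS

### A.1 Proof of Lemma 9

Since $\theta K^3\le c$, we have $\mu_0\ge\frac12$ and $\sigma_0,\sigma_1\in[\frac12,2]$. The bound on $m$ in Theorem 3 forces $d\ge4$.

*Labels.* In the needle, $y(t+\theta v\cdot z)\ge\theta\sqrt K/2>0$. In the counterweight, $y(t+\theta v\cdot z)\ge1-3\theta K^{3/2}>0$.

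*Isotropy.* In each component, $t$, $s$ and $g$ are independent and centered. By (2), the variance is $1$ along $t$ and along $v^\perp$. The variance along $v$ exceeds that along $v^\perp$ by
$$\mu K^2\Big(\frac7{3K}-1\Big)+\mu'K^3(3-1)=0.$$

*Densities.* The bulk gives a constant lower bound on the unit disk, and its planar densities are $O(1)$.

For the other components, fix a plane. It lies in the span of the $t$-axis, $v$, and two further orthonormal directions. In this basis the four coordinates of $x$ are independent. The projection onto the plane is a $2\times4$ matrix with orthonormal rows. By Cauchy–Binet, one of its six minors has absolute value at least $1/\sqrt6$. Condition on the two coordinates outside this minor. The planar density is then at most $\sqrt6$ times the product of the density bounds of the other two coordinates.

In the needle, $t$ has density $1/(\theta\sqrt K)$, and the other coordinates have densities at most $1/\sqrt K$. The needle therefore contributes at most $\sqrt6\,\mu/(\theta K)=\sqrt6$. In the counterweight all four densities are at most $1$.

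*Tails.* Let $N$ be a standard normal variable. Then $|u\cdot x|$ is stochastically dominated by $2|N|$ in the bulk, by $K(3+|N|)$ in the needle, and by $K^{3/2}(5+|N|)$ in the counterweight.

On an event of probability at most $\eta$, the bulk contributes $O(\eta\ln\frac1\eta)$ to the second moment. The other two components contribute $O(\theta K^3)$ in total. This bounds $\tau_{D_v}(\eta)$. The $p$-th moment is $O_p(1+\theta K^{p+1}+\theta K^{3p/2})$, and $p+1\le3p/2$. The exponential moment is $O(1+K\theta e^{6K^3})$. □

### A.2 Proof of Lemma 10

Let $\psi_0,\dots,\psi_3$ be the polynomials of degree at most three on $[-1,1]$, extended by zero, such that $\int\psi_i(s)s^j\,ds=\mathbf 1\{i=j\}$ for $0\le i,j\le3$. They are bounded, so $\sum_i|\psi_i|\le C_4\varphi$ for an absolute constant $C_4\ge1$.

Let $\nu$ be a measure on $\mathbb{R}$ of mass $\nu_0$. Let $e_j=\int(s^j-\mathbb{E}N^j)\,d\nu$, and suppose that $|e_j|\le\lambda$ for $j=1,2,3$. Define
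$$o(s)=C_4\lambda\varphi(s)-\sum_{j=1}^3e_j\psi_j(s).\tag{3}$$
Then $0\le o\le2C_4\lambda\varphi$, and $o$ has mass $C_4\lambda$. After normalization, $\nu+o$ has first three moments $0,1,0$.

For each component and each $(t,y)$, we add an outlier measure on $s$ to the clean measure $\nu$. The outliers use (1) with the same scale. Let $A_\xi$ denote the normalized density of the sum.

*Bulk.* Given $t$, the clean measure for the label $y$ has density $\varphi(s)\mathbf 1\{y(s+\kappa)>0\}$, where $\kappa=t/(\theta\sigma_0)$. The function $s^j-\mathbb{E}N^j$ has Gaussian mean zero. So, up to sign, $e_j$ is its integral over a Gaussian tail starting at distance $|\kappa|$. We may therefore apply (3) with $\lambda=C_5e^{-\kappa^2/4}$, for an absolute constant $C_5\ge1$. Averaging over $t$ shows that the added mass is $O(\theta)$. Moreover,
$$\int\frac{A_\xi^2}{\varphi}\le\frac{2\nu_0+8C_4^2\lambda^2}{(\nu_0+C_4\lambda)^2}=O(1),$$
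because either $\nu_0\ge\frac12$ or $\nu_0\le e^{-\kappa^2/2}\le\lambda^2$.

*Counterweight.* Apply (3) to the uniform law on $[-3,3]$, with $\lambda=2$. The added mass is $O(\mu')=O(\theta)$, and $A_\xi/\varphi=O(1)$.

*Needle.* Given $y$, let $\nu_j$ be the $j$-th clean moment of $s$, so that $|\nu_j|\le(2/\sqrt K)^j$. Let $T=c_2\sqrt K$ for a small constant $c_2\le1$. Add the density $T^{-3}H(s/T)$, where
$$H=\tfrac32\mathbf 1_{[-1,1]}-T\nu_1\psi_1+(3T^{-2}-\nu_2)\psi_2-T^{-1}\nu_3\psi_3.$$
Choose $c_2$ small and then $K$ large. This ensures $1\le H\le2$ on $[-1,1]$. The added measure has moments of orders $0,1,2,3$ equal to
$$3T^{-2},\qquad-\nu_1,\qquad1+3T^{-2}-\nu_2,\qquad-\nu_3.$$
Hence $A_\xi$ has moments $0,1,0$. The added mass is the same for all $(t,y)$, and it totals $3\mu/T^2=O(\theta)$.

For large $K$, the density $A_\xi$ is supported on $[-T,T]$ and is at most $\sqrt K+2$. Thus $\int A_\xi^2/\varphi\le e^K$. The recurrence $\sqrt{j+1}\,h_{j+1}=sh_j-\sqrt j\,h_{j-1}$ gives $|h_j(s)|\le(1+|s|)^j$ by induction. So $|\mathbb{E}_{A_\xi}h_j|\le(2\sqrt K)^j$.

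*Conclusion.* By Parseval, $\sum_j(\mathbb{E}_{A_\xi}h_j)^2=\int A_\xi^2/\varphi$. The three cases then give the bounds on $a_j$ for large $K$. The total added mass is $O(\theta)$, which is at most $\eta$ for large $C_0$. Let $P_v$ be the normalized sum of the clean and added measures. It dominates $(1-\eta)$ times the clean law, so an oblivious adversary of rate $\eta$ can produce it. □

### A.3 Proof of (E1)–(E4)

Draw $m$ independent points from $D$, and let the adversary overwrite the marked ones. The Chernoff bound gives (E1). By Fact 17, the original points satisfy (E2) with error $\eta$. Removing the marked points adds at most $2\eta$.

For (E3), let $G_0$ consist of the clean points with $\|x\|^2\le d/\eta$. By the Markov and Chernoff bounds, at most $2\eta m$ of the original points violate this condition. Fact 18, applied to the truncated points, gives the spectral bound.

For (E4), the marks are independent of the original points, so the clean points are i.i.d. It suffices to consider their own empirical average, since $1-2\eta\le|G|/m\le1$. Put $\delta=\eta/(8\tau^2)$.

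A union bound over coordinates gives $\Pr(\|x\|>\beta\sqrt d\,s)\le2de^{-s}$. Take $s$ to be a large multiple of $\ln(md/\eta)$. With high probability no clean point exceeds this radius. Truncating there changes the second moment matrix by at most $\delta/2$, by Cauchy–Schwarz and the bounded fourth moments. By Fact 18, the empirical second moment matrix is within $\delta$ of the identity. This gives the first part.

For the second part, Fact 17 shows that all sets $\{\|P_Wx\|^2>s\}$ with $\dim W\le k$ have empirical probability within $\delta$ of the truth. Hence the empirical mean of $\min\{\|P_Wx\|^2,\tau^2/2\}$ is accurate to $\delta\tau^2/2$. The empirical mean of $\|P_Wx\|^2$ is accurate to $\delta k$. Subtracting, the empirical mean of $Y=(\|P_Wx\|^2-\tau^2/2)_+$ is at most $\mathbb{E}Y+\eta/4$.

A $\frac12$-net of the unit sphere of $W$ gives $\Pr(\|P_Wx\|>s)\le2\cdot5^ke^{-s/(2\beta)}$. So $\mathbb{E}Y\le\eta/4$ for large $C_3$. The function in (E4) is at most $2Y$, which completes the proof. □

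### A.4 Proof of Lemma 11

Since $D$ has no atoms and $\tau_D(\eta)\le\tau$, we have $\Pr(|v\cdot x|>\tau)\le\eta$ for every unit $v$. Let $\nu$ put mass $1/m$ on $z_i$ for each $i\in G\cap I$. For unit $v\perp u$ and $\rho>0$, Definition 2 and (E2) give
$$\nu(|v\cdot z|\le R/2)\ge bR/U,\qquad\nu(|v\cdot z|\le\rho)\le4Ub\rho+3\eta,\qquad\nu(u^\perp)\le5Ub\tau.\tag{4}$$

Suppose that the lemma fails. We claim that for every $j$ there is a positive semidefinite matrix $A_j$ on $u^\perp$, of trace one, such that
$$\nu\big(z^\top A_jz\le(J+1)4^jR^2\big)<M_j.$$
This is trivial if $\nu(u^\perp)<M_j$. Otherwise, every measure $\nu'\le\nu$ of mass $M_j$ has a second moment matrix of norm greater than $\Lambda_j$. The minimax theorem gives a single $A_j$ with $\int z^\top A_jz\,d\nu'>\Lambda_j$ for all such $\nu'$. The claim follows from the definition of $\Lambda_j$.

Let $A$ be the average of $A_0,\dots,A_J$. Then $\nu(z^\top Az\le4^jR^2)<M_j$ for all $j$ simultaneously. Draw $\zeta\sim N(0,A)$. With probability at least $3/4$ we have $0<\|\zeta\|\le2$, so (4) gives
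$$\mathbb{E}_\zeta\,\nu(|\zeta\cdot z|\le R)\ge\frac{3bR}{4U}.$$
For fixed $z$, on the other hand, $\Pr(|\zeta\cdot z|\le R)\le\min\{1,R/\sqrt{z^\top Az}\}$. Splitting dyadically according to $\sqrt{z^\top Az}$ bounds the same expectation by
$$M_0+\sum_{j=1}^J2^{1-j}M_j+2^{-J}\cdot5Ub\tau\le3c_1b+\frac{bR}{4U}=\frac{bR}{2U}.$$
This is a contradiction. □

### A.5 Proof of Lemma 12

One of the two starting vectors makes an angle $\alpha\le\pi/2$ with $w^*$. Consider a step with $\alpha\le\pi/2$ and $\sin\alpha\ge\alpha_1/2$. Write $w^*=u\cos\alpha+v\sin\alpha$ with unit $v\perp u$.

By Lemma 11, Step 2 finds some $j$. Put
$$M=\frac{M_j}2\ge\frac{c_1C_1\eta J^3}2,\qquad\rho=\frac M{16Ub}=\frac{c_12^j}{32UJ}.$$
Note that $\Lambda_j\le4^{j+1}JM$. By (E1) and (4), the clean points with $|v\cdot z|>\rho$ have weight at least $M-2\eta-(M/4+3\eta)\ge M/2$.

A clean point in the band has $y=\mathrm{sign}(v\cdot z)$ unless $|v\cdot z|\le b/\sin\alpha$. For large $C_2$ we have $b/\sin\alpha\le2C_1/(C_2J)\le\rho/8$. The clean points therefore contribute at least $M\rho/2-M\rho/8$ to $g\cdot v$.

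By Cauchy–Schwarz, the contribution of the corrupted points has absolute value at most
$$\sqrt{2\eta\Lambda_j}\le\frac{4\cdot2^jM}{J\sqrt{c_1C_1}}\le\frac{M\rho}8$$
for large $C_1$. Also $\|g\|\le\sqrt{M\Lambda_j}\le2^{j+1}M\sqrt J$. Hence
$$\frac{g\cdot v}{\|g\|}\ge\frac{c_1}{256\,UJ^{3/2}},\qquad\text{and so}\qquad\frac{g\cdot w^*}{\|g\|}\ge2\eta$$
for large $C_2$.

The new cosine is at least $(\cos\alpha+2\eta^2)/\sqrt{1+\eta^2}\ge\cos\alpha+\eta^2$. So within $\lceil\eta^{-2}\rceil$ steps we reach $\sin\alpha<\alpha_1/2$ with $\alpha<\pi/2$. This implies $\tan\alpha\le\alpha_1$. □

### A.6 Proof of Lemma 13

Let $\bar w=w^*/(w^*\cdot u)$, so that $\|\bar w-u\|\le\alpha_1$. Consider the run started from the net point nearest to $P_W\bar w$. For an iterate $w$, put $\Delta=\bar w-w$. Throughout the run, $\Delta\perp u$ and $\|P_W\Delta\|\le\eta/\tau^3$. Initially $\|\Delta\|\le2\alpha_1\le1$.

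Set
$$\epsilon=C_6\,\alpha_1^{1/3}(\eta S)^{2/3},\qquad\rho=\sqrt{\epsilon/(16U\alpha_1)}.$$
For large $C_6$ we have $\epsilon\ge36\eta$ and $\rho\epsilon\ge256\,U\eta S$. Suppose that the current iterate has error $e>\epsilon$ and $\|\Delta\|\le2\alpha_1$. We show that $\|\Delta\|^2$ decreases by at least $6\eta^6$. This cannot happen $\lceil\eta^{-6}\rceil$ times, so the lemma follows.

*The wedge.* Let $v=\Delta/\|\Delta\|$, and let $E$ be the set on which $w$ and $\bar w$ disagree. For a clean sample in $E$,
$$y\,\Delta\cdot x\ge|\bar w\cdot x|.$$
The distance from $\bar w$ to the line spanned by $v$ is at least $1$. So the pair $(\bar w\cdot x,v\cdot x)$ has density at most $U$. For every $s>0$ it follows that
$$D\big(E\cap\{|v\cdot x|\le s\}\big)\le4U\|\Delta\|s^2.\tag{5}$$
Taking $s=\tau$ gives $e\le4U\|\Delta\|\tau^2+\eta$. Thus $\|\Delta\|\ge\epsilon/(8U\tau^2)$, and
$$\|\Delta\|\rho\ge32\eta/\tau^2.\tag{6}$$

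*The update.* Let $g=\hat{\mathbb{E}}[q\,yx\,\mathbf 1\{y\ne\mathrm{sign}(w\cdot x)\}]$, and split it into clean and corrupted parts as $g=g_G+g_B$. Then
$$\Pi g\cdot\Delta=g_G\cdot\Delta-g_G\cdot P_W\Delta+g_B\cdot\Pi\Delta.$$
We bound the three terms in turn.

- By (5) with $s=\rho$, (E2) and (F1), the clean mistakes with $|v\cdot x|>\rho$ have weight at least $e/2-9\eta\ge e/4$. Every clean mistake contributes nonnegatively. So $g_G\cdot\Delta\ge\|\Delta\|\rho e/4$.
- By (F3), (E2) and (6), $|g_G\cdot P_W\Delta|\le(e+3\eta)\,\eta/\tau^2\le\|\Delta\|\rho e/16$.
- By (E1), (F2) and Cauchy–Schwarz, $|g_B\cdot\Pi\Delta|\le\sqrt2\,\eta S\|\Delta\|\le\|\Delta\|\rho e/16$.

Hence $\Pi g\cdot\Delta\ge\|\Delta\|\rho e/8\ge4\eta e/\tau^2\ge4\eta^3$, where we used $\tau^2\le1/\eta$. By (F2), $\|\Pi g\|^2\le2$. Therefore
$$\|\Delta-\eta^3\Pi g\|^2\le\|\Delta\|^2-8\eta^6+2\eta^6.\qquad\square$$

### A.7 Proof of Lemma 14

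*Filter I.* By (E3), $\hat{\mathbb{E}}[q]\ge(1-\eta)(1-4\eta)\ge1-5\eta$. This gives (F1), and (F3) is trivial.

For unit $v$, isotropy and the tail scale give $\mathbb{E}\min\{(v\cdot x)^2,\tau^2\}\ge1-\eta\tau^2$. Passing to $\hat{\mathbb{E}}_G$ loses at most $3\eta\tau^2$, by (E2) integrated over thresholds. Inserting the weights loses at most $5\eta\tau^2$ more. Thus $\hat{\mathbb{E}}_G[q(v\cdot x)^2]\ge1-9\eta\tau^2$. The total weighted second moment is at most $1+\eta$, so the corrupted part is at most $10\eta\tau^2$. This gives (F2).

*Filter II.* Each update sets a new weight to zero, which bounds the number of rounds. When an update occurs, (E4) gives $\hat{\mathbb{E}}_G[qf]\le\eta$, and so $\hat{\mathbb{E}}_B[qf]\ge\eta\tau^2$. The clean weight removed is therefore at most $\tau^{-2}$ times the corrupted weight removed. Over all updates it totals at most $2\eta/\tau^2$.

Consider the last round, before the final zeroing. By (E4) for one-dimensional subspaces, $\hat{\mathbb{E}}_G[(1-q)(v\cdot x)^2]\le2\eta+\eta$ for every unit $v$. Hence
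$$1-6\eta\le\hat{\mathbb{E}}_G[q(v\cdot x)^2]\le1+3\eta.\tag{7}$$
If $d-1\le k$, then $\Pi=0$ and (F2) is vacuous. Otherwise, (7), (E1) and the stopping rule give
$$\hat{\mathbb{E}}[q\|P_Wx\|^2]\le(1+3\eta)k+2\eta\tau^2+2\eta\tau^2.$$
Since $W$ is spanned by the top $k$ eigenvectors, every unit $v$ in the range of $\Pi$ has
$$\hat{\mathbb{E}}[q(v\cdot x)^2]\le1+3\eta+4\eta\tau^2/k\le2.$$
Subtracting the lower bound in (7) gives (F2) with $S^2=9+4\tau^2/k=O(L\log L)$.

The final zeroing preserves (F2) and enforces (F3). By (E4), it removes clean weight at most $\eta/\tau^2$, so (F1) holds. □

## B USEFUL LEMMAS

**Fact 16** (Allen-Zhu et al., 2016; Peng et al., 2016; as used by Cheng et al., 2019). Let $A_i=C_iC_i^\top$ be given in factored form. A feasible $(1-\epsilon')$-approximate solution of $\max\{\sum_iq_i:q\ge0,\ \sum_iq_iA_i\preceq\mathrm{Id}\}$ can be found with probability $0.9$. The running time is $\mathrm{poly}(1/\epsilon')$ times a quantity nearly linear in the number of matrices, their dimension, and the number of nonzero entries of the $C_i$.

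PACK is the case $A_i=\mathrm{diag}\big(x_ix_i^\top/(m\Lambda),\,e_ie_i^\top\big)$. To amplify the success probability, repeat with a smaller constant multiple of $\epsilon'$, rescale each solution using a power-method estimate of $\|\sum_iq_iA_i\|$, and keep the best.

**Fact 17** (Vershynin, 2018, Chapter 8; Goldberg and Jerrum, 1995). For a class of sets of VC dimension $V$, a sample of size $O(V/\delta^2)$ estimates all their probabilities to within $\delta$, with probability $0.999$. Boolean combinations of four halfspaces in $\mathbb{R}^d$ have $V=O(d)$. The sets $\{x:\|Mx\|^2>s\}$ with $M\in\mathbb{R}^{k\times d}$ and $s\in\mathbb{R}$ have $V=O(dk)$.

**Fact 18** (Tropp, 2012). Suppose that $\|x\|^2\le\Gamma$ almost surely, where $\Gamma\ge1$, and that $\mathbb{E}xx^\top\preceq\mathrm{Id}$. For $\delta\in(0,1)$, a sample of size $O(\Gamma\log(2d)/\delta^2)$ estimates $\mathbb{E}xx^\top$ to within $\delta$ in spectral norm, with probability $0.999$.
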